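# Paying Bob for His Best Moment: Cost- and Time-Truthful Online Crowdsourced Sensing in Large Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mobile crowdsourced sensing, a crowdsourcer with a fixed budget recruits users who come and go over time. Users may misreport their costs, delay their arrivals, or leave early. Zhao, Li and Ma proposed the mechanism OMG for this problem with a monotone submodular value function, but gave no explicit competitive ratio for it. We study the problem in large markets, where no single user is worth more than a small fraction of the optimum. We assume that the users' availability intervals are independent and that their arrival times are uniform. We design two polynomial-time online mechanisms that are individually rational, never exceed the budget, and satisfy consumer sovereignty. The first, *OMA*, is deterministic and cost- and time-truthful, and its competitive ratio is at most $2.804+o(1)$ as the market grows. The second, *OML*, is cost- and time-truthful in expectation, and its ratio is at most $2+o(1)$. Both ratios are measured against the offline optimum with known costs.

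## I. Introduction

A sensing campaign needs participants, and participants need to be paid. Their costs are private, they are available only for limited periods, and their data overlap. The crowdsourcer therefore faces an online auction with a budget and a submodular value function.

Zhao, Li and Ma [1] asked for a mechanism with six properties: *computational efficiency*, *individual rationality*, *budget feasibility*, *truthfulness* in both cost and time, *consumer sovereignty*, and *constant competitiveness*. They assume a large market. For users who leave as soon as they arrive, they obtain limiting factors of 8 in an i.i.d. model and 96 in a secretary model. These factors are relative to Singer's offline mechanism [2], which is itself approximate. Their main theorem asserts all six properties for the mechanism OMG with general intervals, but no ratio is derived in that case.

Later online mechanisms have ratio 146 with bids [8] and 1046 with posted prices [9]. They need no large market, but they do not let users manipulate time. In large markets, the best polynomial-time ratio we know of is about 2.58, even offline [5]. Ratio 2 is known offline in exponential time [4].

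We consider general intervals in a large market, with independent intervals and uniform arrival times. The table lists the limiting ratios against the optimum.

| Mechanism | Setting | Truthfulness | Time | Ratio |
|---|---|---|---|---|
| Anari et al. [4] | offline | cost | exponential | 2 |
| Jalaly and Tardos [5] | offline | cost | polynomial | 2.58 |
| OMG [1] | online | cost and time | polynomial | not specified |
| **OMA** (Theorem 1) | online | cost and time, deterministic | polynomial | **2.804** |
| **OML** (Theorem 2) | online | cost and time, in expectation | polynomial | **2** |

Both mechanisms quote a price per unit of marginal value that is proportional to the elapsed time divided by the value collected so far. We show that this rule forces the collected value to grow at least linearly, without ever estimating the optimum.

The difficulty is the budget. For time-truthfulness, we pay a winner the best quote it could have obtained by waiting. That quote comes from a run in which the winner is absent, and this run may differ greatly from the real one. OMA relies on a bound on how far the two runs can drift apart. OML leaves a few random winners out of the pricing state, so that for them the two runs coincide, and gives only these winners a scaled-up bonus.

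Section II states the model. Sections III and IV present OMA and OML. Section V discusses related work and the ideas we borrow, and Section VI concludes. The longer proofs are in the Appendix.

## II. System Model and Problem Formulation

The campaign runs during $[0,1]$ with budget $B$. There are $n$ users with distinct identifiers, and $n$ is unknown. The value function $V$ is monotone and submodular, with $V(\emptyset)=0$. It can be queried on sets of users who have arrived. We write $V_i(X)=V(X\cup\{i\})-V(X)$.

User $i$ has a private arrival time $a_i$, departure time $d_i$ and cost $c_i>0$. It reports $(\hat a_i,\hat d_i,b_i)$ with $b_i>0$ and, as in [1], $a_i\le\hat a_i\le\hat d_i\le d_i$. The mechanism must decide irrevocably by time $\hat d_i$ whether to select $i$ and what payment $p_i$ to make. A selected user has utility $p_i-c_i$. Other users are not paid and have utility 0. The benchmark is
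$$\mathrm{OPT}=\max\Big\{V(X):\sum_{i\in X}c_i\le B\Big\}.$$

The six properties are as follows.

- **Computational efficiency:** the mechanism uses polynomially many value queries and arithmetic operations.
- **Individual rationality:** each selected user receives at least its bid.
- **Budget feasibility:** the payments sum to at most $B$.
- **Truthfulness:** whatever the others report, reporting $(a_i,d_i,c_i)$ maximizes the utility of $i$. Truthfulness *in expectation* refers to expected utility over the mechanism's hidden coins.
- **Consumer sovereignty:** with everything else fixed, a user is selected at every sufficiently small positive bid.
- **Competitiveness:** the ratio is at most $\alpha$ if, under truthful reports, the selected set has expected value at least $\mathrm{OPT}/\alpha$.

We prove the first five properties for all inputs. Competitiveness uses two assumptions.

**(A1) Random arrivals.** An adversary fixes $V$ and the costs. The pairs $(a_i,d_i)$ are independent across users, and each $a_i$ is uniform on $[0,1]$. The distribution of $d_i\in[a_i,1]$ may depend arbitrarily on $i$ and $a_i$.

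**(A2) Large market.** Every user has $V(\{i\})\le\mathrm{OPT}/\omega$.

Assumption (A1) is the continuous-time secretary model. After conditioning on the population, it covers Poisson arrivals of i.i.d. users, as simulated in [1]. Assumption (A2) follows from the corresponding assumption in [1]. Our mechanisms need not know $\omega$.

Some assumption like (A2) is necessary for a deterministic mechanism with these properties. Take two users with additive values $1$ and $M$, where the second has cost $B$. If the first user's cost is small enough, consumer sovereignty selects it with probability at least $1-1/M$. Whenever it is selected, the second user is unaffordable. The expected value is thus at most 2, while $\mathrm{OPT}=M$.

## III. A Deterministic Online Mechanism under the General Case

### A. Mechanism Design

Fix $\varepsilon\in(0,1/10]$, and put $\gamma=1.804$ and $K=(1-\varepsilon)B/\gamma$.

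**Warm-up.** Rank users by $V(\{i\})$, breaking ties by identifier. The *anchor* is the highest-ranked user with $\hat a_i\le\varepsilon$. Let $v$ be its value, and put $H=v/\varepsilon^4$. Users ranked below the anchor are *eligible*. If there is no anchor or $v=0$, nobody is eligible and $H=0$.

**The run.** For $t\in[\varepsilon,1]$, define the *clock* $\varphi(t)=(t-\varepsilon)/(1-\varepsilon)$. A *moment* is a pair $(t,i)$ with $t\in[\varepsilon,1]$. Moments are ordered by time and then by identifier. The run keeps a set $S$, initially empty, and its *level*
$$Y=H+V(S).$$
The state at a moment means the state just before the decision at that moment.

At moment $(t,i)$, the *quote* for $i$ is
$$K\,\varphi(t)\,\frac{V_i(S)}{Y}.\tag{1}$$
User $i$ *accepts* if it is eligible, has not accepted before, has $t\in[\hat a_i,\hat d_i]$, and has a bid no larger than the quote. It then joins $S$. We record its marginal value $m_i$, the level $y_i$, the clock $\varphi_i$ and the quote $q_i$ at that moment. Note that $m_i\le v$ and $\varphi_i>0$.

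The run is *open* as long as
$$\varphi_jY\le y_j\quad\text{for all }j\in S.\tag{2}$$
Once (2) fails, the run is closed forever. Acceptances continue after closing, but only as a simulation. Let $W$ be the set of users who accept while the run is open.

**Prices.** The *run without $i$* is the same procedure, including the warm-up, applied to the other users' reports. Let $\bar q_i(t)$ be the value of (1) at moment $(t,i)$ of that run, provided that $t\ge\varepsilon$, that run is open, and $i$ would be eligible in it. Otherwise let $\bar q_i(t)=0$. Define the *base price*
$$r_i(t)=\frac{\varepsilon B}{k(k+1)},\qquad k=1+|\{j\ne i:\hat a_j\le t\}|.$$
Finally, put
$$\pi_i(t)=\max\{r_i(t),\bar q_i(t)\},\qquad P_i=\sup_{t\in[\hat a_i,\hat d_i]}\pi_i(t),\qquad r_i=r_i(\hat a_i).$$
The function $\pi_i$ does not depend on the report of $i$.

> **Algorithm 1: Online Mechanism with Adaptive Quotes (OMA)**
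>
> 1. When user $i$ arrives, select it if $b_i\le r_i$. This has no effect on the run.
> 2. At time $\varepsilon$, determine the anchor and start the run.
> 3. Select every user who accepts while the run is open.
> 4. When a selected user $i$ departs, simulate the run without $i$ up to that time and pay $p_i=P_i$.

### B. Mechanism Analysis

We first relate the run to the prices. We then verify the six properties in turn.

**Lemma 1.** *If $i$ is not the anchor, the full run and the run without $i$ have the same state at every moment up to and including the acceptance of $i$, and at all moments if $i$ never accepts. Moreover:*

*(a) A user $i$ is selected if and only if $b_i\le\pi_i(t)$ for some $t\in[\hat a_i,\hat d_i]$.*

*(b) A selected user $i\notin W$ has $P_i=r_i$. A user $i\in W$ has $P_i=\max\{r_i,A_i\}$, where $A_i\ge q_i$ is the supremum of $\bar q_i$ from its acceptance time to $\hat d_i$.*

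*Proof.* Removing a user other than the anchor does not change the anchor, and such a user has no effect on the run before accepting. This proves the first claim.

Closing is permanent. Hence a user other than the anchor is in $W$ exactly when $b_i\le\bar q_i(t)$ somewhere in its interval. The same equivalence holds for the anchor. It is not in $W$, and it would not be eligible in the run without it, so $\bar q_i\equiv0$. Since $r_i(t)$ is nonincreasing, (a) follows.

For a selected $i\notin W$, we have $\bar q_i(t)<b_i\le r_i$ throughout its interval. For $i\in W$, we have $\bar q_i(t)<b_i\le q_i$ in its interval before acceptance, and $\bar q_i(t)=q_i$ at acceptance. This gives (b). ∎

**Lemma 2.** *OMA is computationally efficient and individually rational.*

*Proof.* While $S$ is fixed, each quote is linear in $t$. The times at which a given user would accept therefore form a closed interval, found by solving one linear inequality. An acceptance only lowers quotes, so a user already passed over at that time would still decline at that time. The next acceptance is thus well defined.

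A run has at most $n$ acceptances and takes $O(n^2)$ queries and operations. Each $\bar q_i$ has $O(n)$ linear pieces, so all payments take $O(n^3)$ in total. Computing $P_i$ uses only information available at time $\hat d_i$. Lemma 1(a) gives $P_i\ge b_i$ for every selected user. ∎

For the budget, suppose that $W\neq\emptyset$. Let $Y^*$ be the level at which the last member of $W$ accepts.

**Lemma 3.** *At every moment of the full run, $\varphi/Y\le1/Y^*$.*

*Proof.* This is clear if $Y\ge Y^*$. Otherwise, let $j$ be the next user to join $S$, at this moment or later. Then $y_j=Y<Y^*$ and $\varphi_j\ge\varphi$. So $j$ is already in $S$ when the last member of $W$ accepts. The run is open at that moment, so $\varphi Y^*\le\varphi_jY^*\le y_j=Y$. ∎

The function $h(z)=(2+\ln z)/z$ decreases from 2 to 0 on $[1,\infty)$. For $u\in[0,1]$, define $\zeta(u)\ge1$ by
$$h(\zeta(u))=1+u.$$
Then $\zeta$ is decreasing. Number the users in $S$ as $1,2,\dots$ in order of acceptance, and put $F_i=m_1+\dots+m_i$. The next lemma shows that the later a winner is added, the less its absence can raise the price.

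**Lemma 4.** *Every $i\in W$ satisfies $A_i\le K\dfrac{m_i}{Y^*}\,\zeta\!\left(\dfrac{F_i}{Y^*}\right)$.*

The proof is in Appendix A. The argument of $\zeta$ is at most 1, because $V(W)\le Y^*-H+v\le Y^*$.

**Lemma 5.** *OMA is budget feasible.*

*Proof.* The $k$-th user to arrive has $r_i\le\varepsilon B/(k(k+1))$. Hence $\sum_ir_i\le\varepsilon B$. By Lemma 1(b), it remains to show that $\sum_{i\in W}A_i\le(1-\varepsilon)B$.

Since $\zeta$ is decreasing, the bounds in Lemma 4 add up to at most a lower Riemann sum. Therefore
$$\sum_{i\in W}A_i\le K\int_0^1\zeta(u)\,du.$$
Let $\ell=\ln\zeta(0)$. Then $e^\ell=2+\ell$, which gives $\ell<1.1465$. Exchanging the order of integration,
$$\int_0^1\zeta(u)\,du=1+\int_1^{e^\ell}(h(z)-1)\,dz=\ell+\frac{\ell^2}{2}<\gamma.$$
Finally, $K\gamma=(1-\varepsilon)B$. ∎

**Lemma 6.** *OMA is cost- and time-truthful, and it satisfies consumer sovereignty.*

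*Proof.* Fix the other reports, and hence $\pi_i$. Let $P$ be the supremum of $\pi_i$ on the true interval. Every permitted report uses a subinterval, so it gives utility at most $\max\{0,P-c_i\}$.

Now suppose that $i$ reports truthfully. If it is selected, its utility is $P-c_i\ge0$. If it is not selected, Lemma 1(a) gives $P\le c_i$. In both cases it attains $\max\{0,P-c_i\}$.

Every bid in $(0,r_i]$ wins, which gives consumer sovereignty. ∎

We turn to competitiveness, with truthful reports. Call a user *late* if it arrives after time $\varepsilon$. Condition on the set of users who are not late and on their intervals. This fixes the anchor, $H$ and the eligible users. By (A1), the late users still have independent intervals, and their arrival clocks $\varphi(a_i)$ are uniform on $(0,1]$.

**Lemma 7.** *Under this conditioning, let $O$ be a fixed set of late eligible users. Suppose that its total cost is at most $B$ and that each of its members costs at most $\varepsilon^5B$. Put*
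$$L=\frac{(1-\varepsilon)V(O)}{1+B/K}.$$
*With probability at least $1-4\varepsilon$, we have $Y\ge(1-\varepsilon)L\varphi$ at every moment. This holds for every $K>0$, and also if a fixed set of users outside $O$ is made ineligible.*

The proof is in Appendix B.

**Lemma 8.** *Under (A1) and (A2) with $\omega\ge\varepsilon^{-6}$,*
$$\mathbb E[V(W)]\ge\Big(\frac1{1+\gamma}-4\varepsilon\Big)\mathrm{OPT}.$$

*Proof.* Let $O^*$ be an optimal set. Let $O$ consist of its members that are late, eligible, and of cost at most $\varepsilon^5B$. We bound the three losses separately.

- Order $O^*$, and weight each member by its marginal value over its predecessors. The weights sum to $\mathrm{OPT}$, and by submodularity each subset is worth at least its weight. So the late members have expected value at least $(1-\varepsilon)\mathrm{OPT}$.
- At most $\varepsilon^{-5}$ members cost more than $\varepsilon^5B$. Removing them loses at most $\varepsilon\,\mathrm{OPT}$.
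- If a late user of positive value is ineligible, then every higher-ranked user is also late. The expected number of such users is at most $\sum_{k\ge1}(1-\varepsilon)^k\le1/\varepsilon$. Removing them loses at most $\varepsilon^5\mathrm{OPT}$ in expectation.

In particular,
$$\mathbb E[V(O)]\ge(1-3\varepsilon)\mathrm{OPT}.\tag{3}$$

Suppose that the event of Lemma 7 holds. If the run never closes, then $W$ is the final set $S$, and the final level is at least $(1-\varepsilon)L$. If it closes, then $S=W$ when (2) first fails, and at that point $Y>y_j/\varphi_j\ge(1-\varepsilon)L$ for some $j\in S$. In both cases
$$V(W)\ge(1-\varepsilon)L-H.\tag{4}$$
We have $H\le\varepsilon^2\mathrm{OPT}$ and $1/(1+B/K)\ge(1-\varepsilon)/(1+\gamma)$. Hence
$$\mathbb E[V(W)]\ge\Big(\frac{(1-4\varepsilon)(1-\varepsilon)^3(1-3\varepsilon)}{1+\gamma}-\varepsilon^2\Big)\mathrm{OPT}\ge\Big(\frac{1-10\varepsilon}{1+\gamma}-\varepsilon^2\Big)\mathrm{OPT}.$$
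The claim follows because $10/2.804+\varepsilon<4$. ∎

**Theorem 1.** *For every $\varepsilon\in(0,1/10]$, the deterministic mechanism OMA satisfies computational efficiency, individual rationality, budget feasibility, cost- and time-truthfulness, and consumer sovereignty for general arrival-departure intervals. Under (A1) and (A2) with $\omega\ge\varepsilon^{-6}$, its expected value is at least $(1/2.804-4\varepsilon)\,\mathrm{OPT}$.*

## IV. A Randomized Online Mechanism under the General Case

OMA divides its quotes by $\gamma$ to cover the difference between the full run and the runs without a winner. We now remove this factor, at the price of truthfulness in expectation.

### A. Mechanism Design

Put $K=(1-6\varepsilon)B$. Each user has an independent hidden coin $\xi_i\in\{0,1\}$ with $\Pr[\xi_i=1]=\varepsilon$. A user with $\xi_i=1$ is a *shadow*. The warm-up, the quotes and the acceptance rule are unchanged, but a shadow that accepts does not join $S$.

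The run also keeps two sums over the users who have accepted so far:
$$G=\sum_i\xi_im_i,\qquad D=\sum_i\Big(1-\frac{\xi_i}{\varepsilon}\Big)q_i.$$
It closes forever as soon as (2) or one of the following conditions fails:
$$G\le\varepsilon(1+3\varepsilon)Y,\qquad D\le\varepsilon B.\tag{5}$$
As before, closing has no effect on later acceptances or on $S$. Define $W$, $Y^*$, $\pi_i$ and $P_i$ as in Section III, using this run. Shadows that accept while the run is open belong to $W$.

> **Algorithm 2: Online Mechanism with a Lottery (OML)**
>
> 1. Select users as in steps 1–3 of Algorithm 1, using the modified run.
> 2. For a selected user, put $p_i^0=\max\{r_i,q_i\}$ if $i\in W$, and $p_i^0=r_i$ otherwise.
> 3. When it departs, pay
> $$p_i=p_i^0+\frac{\xi_i}{\varepsilon}\,(P_i-p_i^0).$$

### B. Mechanism Analysis

A user other than the anchor still has no effect on the run before it accepts, and (2) still holds while the run is open. Lemmas 1 and 3 therefore hold with the same proofs. So do computational efficiency and consumer sovereignty.

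**Lemma 9.** *OML is individually rational for every outcome of the coins. It is cost- and time-truthful in expectation.*

*Proof.* For a selected user, Lemma 1(b) gives $P_i\ge p_i^0$. Hence $p_i\ge p_i^0\ge b_i$.

Fix all reports and all coins except $\xi_i$. The run first uses $\xi_i$ after $i$ accepts. Thus the selection of $i$ and the numbers $p_i^0$ and $P_i$ do not depend on $\xi_i$. A selected user's expected payment is therefore exactly $P_i$, and the proof of Lemma 6 applies to its expected utility. ∎

**Lemma 10.** *OML is budget feasible for all reports and every outcome of the coins.*

*Proof.* The base prices sum to at most $\varepsilon B$, so we may assume that $W\ne\emptyset$. If $i\in W$ is a shadow, then $S$ and $Y$ are the same at every moment with or without $i$. Its marginal value after acceptance is at most $m_i$. Lemma 3 therefore gives $A_i\le Km_i/Y^*$.

By Lemma 1(b), every $i\in W$ has $P_i-p_i^0\le A_i-q_i$. Hence
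$$p_i\le r_i+\Big(1-\frac{\xi_i}{\varepsilon}\Big)q_i+\frac{K\xi_im_i}{\varepsilon Y^*}.$$
Both conditions in (5) hold at the moment when the last member of $W$ accepts. That user adds at most $Kv/H=\varepsilon^4K$ to $D$, and at most $v\le\varepsilon^4Y^*$ to $G$. The total payment is thus at most
$$2\varepsilon B+K(1+3\varepsilon+\varepsilon^3+\varepsilon^4)\le2\varepsilon B+(1-6\varepsilon)(1+4\varepsilon)B\le B.\qquad∎$$

**Lemma 11.** *For any fixed reports, the probability that the run closes because (5) fails is at most $\varepsilon+\varepsilon^2$.*

The proof is in Appendix C.

**Lemma 12.** *Under (A1) and (A2) with $\omega\ge\varepsilon^{-6}$, OML has $\mathbb E[V(W)]\ge(1/2-9\varepsilon)\,\mathrm{OPT}$.*

*Proof.* Define $O$ as in Lemma 8, but also remove the shadows. A user is late and not a shadow with probability $(1-\varepsilon)^2$. Since $(1-\varepsilon)^2-\varepsilon-\varepsilon^5\ge1-3\varepsilon$, inequality (3) still holds.

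Given the coins, $S$ evolves as in Section III with the shadows made ineligible. Thus Lemma 7 applies. Suppose that its event holds and that the run does not close because of (5). Then (4) follows as before, since $W$ contains every user who joined $S$ while the run was open.

We have $L\le\mathrm{OPT}/2$ and $1/(1+B/K)\ge(1-6\varepsilon)/2$. Together with Lemma 11, this shows that $\mathbb E[V(W)]$ is at least $\mathrm{OPT}$ times
$$\frac{(1-4\varepsilon)(1-\varepsilon)^2(1-3\varepsilon)(1-6\varepsilon)}{2}-\varepsilon^2-\frac{\varepsilon+\varepsilon^2}{2}\ge\frac12-8\varepsilon-\frac32\varepsilon^2\ge\frac12-9\varepsilon.\qquad∎$$

**Theorem 2.** *For every $\varepsilon\in(0,1/10]$ and general arrival-departure intervals, OML is cost- and time-truthful in expectation. It satisfies computational efficiency, individual rationality, budget feasibility and consumer sovereignty for every outcome of its coins. Under (A1) and (A2) with $\omega\ge\varepsilon^{-6}$, its expected value is at least $(1/2-9\varepsilon)\,\mathrm{OPT}$.*

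*Remark 1.* If OML pays $P_i$ in place of $p_i$, it is truthful for every outcome of the coins. The selected set and the expected payments do not change. The budget is then guaranteed only in expectation.

*Remark 2.* The model of [1] has $T$ discrete time steps. To apply our results there, draw an independent uniform $U_i\in(0,1)$ for each user, and map each step $k$ that it reports to the time $(k-1+U_i)/T$. Subintervals map to subintervals. Independent intervals with uniform arrival steps then satisfy (A1). Both theorems carry over, except that OMA becomes a distribution over deterministic truthful mechanisms.

## V. Related Work

### A. Budget-Feasible Mechanisms

Singer [2] introduced budget-feasible mechanisms and the proportional share rule, of which (1) is a variant. Bounding payments by comparing greedy runs with and without a winner goes back to [2] and to Chen, Gravin and Lu [3]. Lemma 4 makes such a comparison for online runs with departures. Adding a multiple of a largest single value to the denominator of the price appears in the clock auctions of Han et al. [10].

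For large offline markets with submodular values, Anari, Goel and Nikzad [4] obtained ratio 3 in polynomial time and ratio 2 in exponential time. Jalaly and Tardos [5] improved the former to $1+e/(e-1)\approx2.58$. Anari et al. also showed that no truthful mechanism beats $e/(e-1)$, even for additive values.

### B. Online Auctions

The closest work is [1]. From it we take the model, the idea of releasing the budget in proportion to time, and the idea of paying the best price in the reported interval. OMG learns its thresholds from departed users, so its sample stays empty until the deadline if everyone waits. Our quotes use no sample of bids. Auctions with private arrival and departure times were studied earlier by Hajiaghayi et al. [11], [12], and Lemma 6 is the standard price-based argument of that literature.

Badanidiyuru, Kleinberg and Singer [6] gave a constant-competitive bidding mechanism for submodular values in random order. Explicit ratios of 1710 and 146 appear in [7] and [8], and a posted-price ratio of 1046 in [9]. These results do not assume a large market and do not address time-truthfulness. A first phase that learns the largest single value is also used in [9].

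Paying a rare, scaled-up bonus to obtain the correct expected payment is an idea of Babaioff, Kleinberg and Slivkins [13]. OML combines it with the shadows and the conditions (5) to keep a hard budget.

## VI. Conclusion

We gave two online mechanisms for users who can misreport both costs and times. In large markets with independent intervals and uniform arrivals, their limiting ratios are at most 2.804 with deterministic truthfulness and at most 2 with truthfulness in expectation.

We do not claim that either constant is optimal, as the lower bound of [4] is only $e/(e-1)\approx1.58$. We also leave open whether ratio 2 is attainable with deterministic truthfulness and a hard budget. The guarantees are asymptotic, and we have not optimized the requirement $\omega\ge\varepsilon^{-6}$.

## Appendix

### A. Proof of Lemma 4

Fix $i\in W$ and a moment at or after its acceptance. Let $(S,Y)$ be the state of the full run at this moment, and $(S',Y')$ the state of the run without $i$. By Lemma 1, $S'$ contains $1,\dots,i-1$. Hence
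$$V_i(S')\le m_i,\qquad Y'\ge y_i\ge F_i.$$
It therefore suffices to prove that
$$\frac{\varphi}{Y'}\le\frac{\zeta(F_i/Y^*)}{Y^*}.\tag{6}$$

**Step 1: users missing from $S'$.** We claim that every $j\in S\setminus S'$ satisfies
$$V_j\big(S'\cup\{1,\dots,j-1\}\big)\le m_j\min\{1,Y'/y_j\}.\tag{7}$$
Submodularity gives the bound $m_j$. This settles the case $j=i$, since $Y'\ge y_i$.

If $j\ne i$, consider the moment at which $j$ accepted in the full run. In the run without $i$, it was eligible and present at that moment, but declined. Since then, its marginal value in that run has not increased, and the level has not decreased. Thus
$$K\varphi_j\frac{V_j(S')}{Y'}<b_j\le K\varphi_j\frac{m_j}{y_j}.$$
This gives $V_j(S')\le m_jY'/y_j$, and (7) follows by submodularity.

**Step 2: comparing the levels.** Summing (7) gives
$$Y-Y'\le V(S\cup S')-V(S')\le\sum_{j\in S,\ j\ge i}m_j\min\{1,Y'/y_j\}.$$
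Associate with $j$ the interval $[y_j-v,\ y_j-v+m_j]$. All its points are at most $y_j$. These intervals have disjoint interiors, and they lie in $[F_i,Y]$ because $H\ge2v$. If $Y'\le Y$, it follows that
$$Y-Y'\le\int_{F_i}^{Y}\min\{1,Y'/x\}\,dx=Y'-F_i+Y'\ln\frac{Y}{Y'}.$$
Dividing by $Y$ gives $1+F_i/Y\le h(Y/Y')$, that is,
$$Y/Y'\le\zeta(F_i/Y).\tag{8}$$
If $Y'>Y$, then (8) holds because $\zeta\ge1$.

**Step 3: bounding the quote.** Up to the moment at which the last member of $W$ accepts, we have $Y\le Y^*$. Lemma 3 and (8) then give
$$\frac{\varphi}{Y'}=\frac{\varphi}{Y}\cdot\frac{Y}{Y'}\le\frac{\zeta(F_i/Y)}{Y^*}\le\frac{\zeta(F_i/Y^*)}{Y^*}.$$
At that last moment $Y=Y^*$, so (8) gives $1/Y'\le\zeta(F_i/Y^*)/Y^*$. Afterwards $Y'$ does not decrease, and $\varphi\le1$. Hence (6) holds at all later moments too. ∎

### B. Proof of Lemma 7

Let $Q=V(O)$, which we may assume is positive. Order $O$, and let $w_i$ be the marginal value of $i$ over its predecessors. Then $0\le w_i\le v$ and $\sum_iw_i=Q$, and every subset of $O$ is worth at least its weight. Let $x_i=\varphi(a_i)$. All sums over users below range over $O$.

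Fix $s\in(0,1-\varepsilon]$. Let $(S_s,Y_s)$ be the state after all moments with clock at most $s$. Put
$$E=\{Y_s\le sL\},\qquad X_i=\mathbf 1[x_i\le s].$$
Let $E_i$ be the event corresponding to $E$ in the run without $i$. Let $\mu_i$ be the marginal value of $i$ over the set of that run after clock $s$. By (A1), the pair $(\mathbf 1_{E_i},\mu_i)$ is independent of $x_i$.

**Step 1: the value of users who decline.** By monotonicity and submodularity,
$$\sum_iw_iX_i\le V(S_s)+\sum_iX_i\,V_i(S_s).\tag{9}$$
Members of $S_s$ contribute zero to the last sum.

Suppose that $E$ holds, $X_i=1$ and $i\notin S_s$. By Lemma 1, the runs with and without $i$ agree through clock $s$. So $E_i$ holds and $V_i(S_s)=\mu_i$. User $i$ declined on arrival, when its marginal value was at least $\mu_i$ and the level was at most $sL$. Hence $c_i>Kx_i\mu_i/(sL)$. We conclude that
$$\mathbf 1_E\,X_i\,V_i(S_s)\le\mathbf 1_{E_i}\,\mu_i\,\mathbf 1\!\left[x_i\mu_i<\frac{c_isL}{K}\right].$$
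Averaging first over the uniform variable $x_i$ gives
$$\mathbb E\big[\mathbf 1_EX_iV_i(S_s)\big]\le\frac{c_isL}{K}\Pr[E_i].\tag{10}$$

The two runs also agree through clock $s$ when $X_i=0$. By independence,
$$(1-s)\Pr[E_i]=\mathbb E\big[\mathbf 1_E(1-X_i)\big].\tag{11}$$

**Step 2: the probability of $E$.** Define
$$Z=\sum_iw_iX_i-sL-\frac{sL}{K(1-s)}\sum_ic_i(1-X_i).$$
Multiply (9) by $\mathbf 1_E$ and take expectations. Using $V(S_s)\le sL$ on $E$, together with (10) and (11), we obtain
$$\mathbb E[\mathbf 1_EZ]\le0.$$
On the other hand,
$$\mathbb E[Z]\ge sQ-sL(1+B/K)=\varepsilon sQ.$$
The $X_i$ are independent, so
$$\operatorname{Var}Z=s(1-s)\sum_i\Big(w_i+\frac{sLc_i}{K(1-s)}\Big)^2\le2svQ+2s^3\varepsilon^4Q^2.$$
Here we used $\sum_iw_i^2\le vQ$, $\sum_ic_i^2\le\varepsilon^5B^2$, $LB/K\le Q$ and $1-s\ge\varepsilon$.

By the Cauchy–Schwarz inequality,
$$\Pr[E]\,\mathbb E[Z]\le\mathbb E\big[\mathbf 1_E(\mathbb E[Z]-Z)\big]\le\sqrt{\Pr[E]\operatorname{Var}Z}.$$
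Therefore
$$\Pr[E]\le\frac{\operatorname{Var}Z}{(\mathbb E[Z])^2}\le\frac{2v}{\varepsilon^2sQ}+2\varepsilon^2s.\tag{12}$$

**Step 3: all moments at once.** Consider the grid $s=(1-\varepsilon)^k$ for $k\ge1$. Since $Y_s\ge H$ and $L\le Q$, the event $E$ is impossible when $s<H/Q$. Over the remaining grid points, geometric summation gives $\sum1/s\le Q/(\varepsilon H)$ and $\sum s\le1/\varepsilon$. By (12), the probability that $E$ occurs at some grid point is at most
$$\frac{2v}{\varepsilon^3H}+2\varepsilon=4\varepsilon.$$

Suppose that it occurs at none, and take a moment with clock $\varphi>0$. The largest grid point $s<\varphi$ satisfies $s\ge(1-\varepsilon)\varphi$. Thus $Y\ge Y_s>sL\ge(1-\varepsilon)L\varphi$. The case $\varphi=0$ is trivial. ∎

### C. Proof of Lemma 11

We may assume that $v>0$, since otherwise nobody accepts. Reveal each coin just after its owner accepts. The next user to accept, and its values $m_i$ and $q_i$, are determined by the coins already revealed. Its own coin is independent of them.

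**The condition on $G$.** Put $\eta=\varepsilon(1+3\varepsilon)$ and
$$M=\exp\big(\varepsilon\,(G-\eta V(S))/v\big).$$
An acceptance with $m_i=uv$, where $u\in[0,1]$, multiplies $M$ in expectation by
$$g(u)=\varepsilon e^{\varepsilon u}+(1-\varepsilon)e^{-\varepsilon\eta u}.$$
We have $e^\varepsilon\le1+\varepsilon+\varepsilon^2$. Since $\varepsilon\eta\le2\varepsilon^2$, we also have $e^{-\varepsilon\eta}\le1-\varepsilon\eta(1-\varepsilon^2)$. Hence, for $\varepsilon\le1/10$,
$$g(1)\le1+\varepsilon^2(1+\varepsilon)\big[1-(1-\varepsilon)^2(1+3\varepsilon)\big]\le1.$$
As $g$ is convex and $g(0)=1$, it is at most 1 on $[0,1]$. So $M$ is a nonnegative supermartingale starting at 1.

If $G>\eta Y$, then $G-\eta V(S)>\eta H\ge v/\varepsilon^3$, and so $M>e^{1/\varepsilon^2}$. By the maximal inequality for nonnegative supermartingales, the probability that this ever happens is at most $e^{-1/\varepsilon^2}\le\varepsilon^2$.

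**The condition on $D$.** Stop $D$ when the run closes. The stopped process is a martingale starting at 0, and the increment for user $i$ has conditional variance at most $q_i^2/\varepsilon$. Each $q_i$ is at most $\varepsilon^4B$. Also $\sum_{i\in W}q_i\le\sum_{i\in W}p_i\le B$ by Lemma 10. The final second moment is therefore at most $\varepsilon^3B^2$.

By Kolmogorov's inequality for martingales, the stopped process exceeds $\varepsilon B$ with probability at most $\varepsilon$. Adding the two probabilities proves the lemma. ∎
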